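# THE SHARP THRESHOLD FOR APPROXIMATE COMMON SOLUTIONS OF NEARLY CONSISTENT MINIMIZATION, EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for common solution problems assume that an exact common solution exists. We assume only that $m\ge2$ nonexpansive self-mappings of a closed convex subset of a Hilbert space have root-mean-square residual at most $\delta$ at an unknown point within distance $R$ of the starting point. We ask how many evaluations are needed to find a point with residual at most $\varepsilon$. The answer changes at $\omega=\sqrt{\delta^2+2\delta R}$. For $\varepsilon>\omega$ we determine the deterministic complexity in infinite dimension to within one evaluation. For $\delta<\varepsilon<\omega$ and $\delta\le R/2$, the deterministic and randomized complexities in $\mathbb R^d$ are exponential in $d$, and we find the exact base. When the largest residual is used instead, $\omega$ is also the threshold for a common solution of a constrained convex minimization problem, a generalized equilibrium problem and the fixed point problem of a directed nonexpansive mapping. Above $\omega$, a dimension-free number of evaluations suffices. Below $\omega$, for fixed rational $\delta$ and $R$, the problem is NP-hard, even when each of the three problems is solvable.

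**Keywords:** common fixed point; inconsistent problem; directed nonexpansive mapping; generalized equilibrium problem; oracle complexity.

**2020 AMS Subject Classification:** 47H09, 47J25, 65J15, 68Q17.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain. A mapping $B:C\to H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$.

**Definition 1.1** (Sangago et al. [20]). *A nonexpansive mapping $S:C\to C$ with $Fix(S)\ne\emptyset$ is directed nonexpansive if $\|Sx-z\|^2\le\|x-z\|^2-\|x-Sx\|^2$, or equivalently*

$$\langle x-Sx,\,Sx-z\rangle\ge0,\qquad\text{for all }x\in C,\ z\in Fix(S).\tag{1.1}$$

We consider three problems. The first is to minimize over $C$ a convex function $g:H\to\mathbb R$ with $L$-Lipschitz gradient. The second is the generalized equilibrium problem of finding $z\in C$ with

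$$\phi(z,y)+\langle Bz,y-z\rangle\ge0\qquad\text{for all }y\in C.\tag{1.2}$$

Here $B$ is $\alpha$-ism and $\phi$ satisfies the conditions of Blum and Oettli [2]: it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The third problem is to find a fixed point of a directed nonexpansive mapping $S$.

Let $Q_r$ be the resolvent of $\phi$ (see Combettes and Hirstoaga [7]). For $0<\lambda\le2/L$ and $0<r\le2\alpha$, the three solution sets are the fixed point sets of the nonexpansive self-mappings

$$T_1=P_C(I-\lambda\nabla g),\qquad T_2=Q_r(I-rB),\qquad T_3=S.\tag{1.3}$$

In 2026, continuing [20], Ramatebele et al. [18] studied the scheme

$$\begin{cases}z_n=Q_{r_n}(x_n-r_nBx_n),\\ w_n=\alpha_nx_n+(1-\alpha_n)P_C(z_n-\lambda_n\nabla g(z_n)),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Sw_n,\end{cases}\tag{1.4}$$

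where $f$ is a contraction and $\beta_n\to0$. Their strong convergence theorem, like those it extends, requires the solution sets to have a common point.

An arbitrarily small error in the data can destroy this hypothesis. What survives is an approximate common solution. For mappings $T_1,\dots,T_m$, put

$$\rho(x)=\Big(\frac1m\sum_{i=1}^m\|x-T_ix\|^2\Big)^{1/2},\qquad \rho_\infty(x)=\max_{i}\|x-T_ix\|.\tag{1.5}$$

Suppose that some point within distance $R$ of the starting point has residual at most $\delta$. *How small a residual can an algorithm guarantee, and at what cost?*

For one mapping, such questions are well understood. In 1967, Browder [3] and Halpern [10] introduced anchored approximations. In 2021, Lieder [14] obtained the residual $2R/(N+1)$ for $N$ steps of Halpern's iteration when a fixed point lies within distance $R$. In 2022, Park and Ryu [16] proved this rate optimal and found the optimal iteration for contractions. Recent developments include [11, 22]. Without a fixed point, one can still come arbitrarily close to $\delta$ at a cost independent of the dimension (see [17]).

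For several mappings, Combettes [5] treated metric projections in 1994. In that case $\rho^2$ is smooth and convex, so again $\delta$ can be approached. For general mappings $\rho^2$ is not convex. Combettes and Glaudin [6] and Combettes and Woodstock [8] therefore replace an inconsistent system by a relaxed fixed point problem or variational inequality. Losses of order $\sqrt\delta$ are familiar from convex combinations of approximate fixed points (see Bruck [4]) and from agnostic learning (see Frei et al. [9]). To our knowledge, it was not known whether every efficient method for common fixed points must suffer such a loss.

We show that it must, and that the exact threshold is

$$\omega=\sqrt{\delta^2+2\delta R}.\tag{1.6}$$

- Theorem 3.1 treats $\rho$ above the threshold. For $m\ge2$ and infinite-dimensional $H$, it gives the deterministic complexity to within one evaluation.
- Theorem 3.3 treats $\rho$ below the threshold. For $m\ge2$, $\delta\le R/2$ and $\delta<\varepsilon<\omega$, the deterministic and randomized complexities in $\mathbb R^d$ are both $\theta^{-(1+o(1))d}$, where $\theta\in(0,1)$ solves an explicit equation.
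- Theorem 3.5 treats $\rho_\infty$ for the three mappings (1.3). A viscosity iteration with constant weights reaches every $\varepsilon>\omega$. Reaching any fixed $\varepsilon<\omega$ takes exponentially many evaluations in the worst case. For rational $\delta$ and $R$, it is NP-hard even when programs for the mappings are supplied.

## 2. PRELIMINARIES

After a translation, the starting point is $0\in C$. The numbers $\delta,R>0$ and $m\ge2$ are fixed. We often use the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** *A family $T_1,\dots,T_m$ of nonexpansive self-mappings of $C$ is $(\delta,R)$-consistent if $\rho(p)\le\delta$ for some $p\in C$ with $\|p\|\le R$.*

*An evaluation at $x\in C$ returns $T_1x,\dots,T_mx$. A deterministic method with $N$ evaluations chooses $N$ evaluation points and then an output in $C$. Each of these points is an arbitrary function of the earlier answers and of $C,\delta,R$. In a randomized method, the points also depend measurably on a random seed.*

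*The number $N(\varepsilon,H)$ is the least $N$ such that, for every $C$, some deterministic method with $N$ evaluations outputs a point with $\rho\le\varepsilon$ for every $(\delta,R)$-consistent family. The number $N^{\rm ran}(\varepsilon,H)$ is defined likewise, with randomized methods that succeed with probability at least $1/2$ on each family.*

Clearly $N^{\rm ran}\le N$. All our lower bounds use $C=H$.

**Lemma 2.2** (Kirszbraun [12]). *A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^k$ has a nonexpansive extension to $\mathbb R^n$.*

For a unit vector $u\in\mathbb R^n$ and $0<\theta<1$, define the open cone

$$K_u(\theta)=\{x\in\mathbb R^n:\langle x,u\rangle>\sqrt{1-\theta^2}\,\|x\|\}.$$

Let $\pi_n(\theta)$ be the probability that a fixed $x\ne0$ lies in $K_u(\theta)$ when $u$ is uniform on the unit sphere.

**Lemma 2.3.** *Fix $0<\theta<1$ and let $n\to\infty$.*

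*(a) $\pi_n(\theta)^{1/n}\to\theta$.*

*(b) (Rogers [19]) The unit ball of $\mathbb R^n$ can be covered by $\theta^{-(1+o(1))n}$ balls of radius $\theta$.*

Part (a) follows from the formula $\pi_n(\theta)=\int_0^{\arcsin\theta}\sin^{n-2}t\,dt\big/\int_0^\pi\sin^{n-2}t\,dt$.

**Lemma 2.4** (Sudan [21]). *Given a set $\Gamma\subset\mathbb F_q^2$ and $n\ge1$, one can list all polynomials over $\mathbb F_q$ of degree at most $n$ whose graphs contain at least $n+2\sqrt{n|\Gamma|}$ points of $\Gamma$, in time polynomial in $q$ and $n$.*

We split a family into its mean and its deviation from the mean:

$$\bar T=\frac1m\sum_{i=1}^mT_i,\qquad Dx=\frac1{\sqrt m}\,(T_ix-\bar Tx)_{i=1}^m\in H^m.$$

**Lemma 2.5.** *Let $T_1,\dots,T_m:C\to C$ be nonexpansive. Then $\rho$ is $2$-Lipschitz, and for $x,p\in C$,*

$$\rho(x)^2=\|x-\bar Tx\|^2+\|Dx\|^2,\tag{2.2}$$

$$\|\bar Tx-\bar Tp\|^2+\|Dx-Dp\|^2\le\|x-p\|^2,\tag{2.3}$$

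$$\rho(x)^2\le\rho(p)^2+2\rho(p)\|x-p\|+2\langle x-\bar Tx,x-p\rangle.\tag{2.4}$$

*Proof.* Each $I-T_i$ is $2$-Lipschitz, and hence so is $\rho$. Relations (2.2) and (2.3) follow by writing a mean square as squared mean plus variance. Expanding $\|(T_ix-p)-(x-p)\|^2$ gives

$$\rho(x)^2=\frac1m\sum_i\|T_ix-p\|^2-\|x-p\|^2+2\langle x-\bar Tx,x-p\rangle.$$

By Minkowski's inequality, the first term is at most $(\|x-p\|+\rho(p))^2$. This proves (2.4). □

**Lemma 2.6.** *Let $H=H_0\oplus E$ with $\dim E=2$, and let $(M,h):H_0\to H_0\times\mathbb R$ be nonexpansive. Fix unit vectors $c_1,\dots,c_m\in E$ with sum zero. Then the mappings $T_i(x+z)=Mx+h(x)c_i$, where $x\in H_0$ and $z\in E$, are nonexpansive, and*

$$\rho(x+z)^2=\|x-Mx\|^2+h(x)^2+\|z\|^2.$$

*Proof.* Both claims follow by expanding squares, since $c_i\perp H_0$, $\|c_i\|=1$ and $\sum_ic_i=0$. □

The next lemma is the usual hiding argument of complexity theory (see Nemirovsky and Yudin [15]). It applies to either residual in (1.5).

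**Lemma 2.7.** *Let a family $\mathcal T^0$ and families $\mathcal T^u$, indexed by the unit vectors $u\in\mathbb R^n$, be given on $\mathbb R^n\oplus\mathbb R^k$. Suppose that at every point whose first component is outside $K_u(\theta)$, the family $\mathcal T^u$ agrees with $\mathcal T^0$ and has residual greater than $\varepsilon$. If a randomized method with $N$ evaluations attains residual at most $\varepsilon$ with probability at least $1/2$ on every $\mathcal T^u$, then $N+1\ge1/(2\pi_n(\theta))$.*

*Proof.* Fix the seed and run the method on $\mathcal T^0$. This produces $N+1$ points, counting the output. If none has its first component in $K_u(\theta)$, then the run on $\mathcal T^u$ is identical and fails. So for each $u$, with probability at least $1/2$, one of these first components lies in $K_u(\theta)$. Averaging over $u$ gives $1/2\le(N+1)\pi_n(\theta)$. □

The complexity above the threshold is governed by the numbers

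$$\Phi_n=\min\Big\{R\Big(\sum_{k=1}^{n}(a_{k-1}-a_k)^2\Big)^{1/2}+\delta\Big(\sum_{k=0}^{n-1}a_k^2\Big)^{1/2}:\ a\in\mathbb R^{n+1},\ a_0=1,\ a_n=0\Big\},\tag{2.5}$$

where $n\ge1$. For $\tau>0$, put

$$\sigma_k=\sinh k\tau,\qquad\kappa=2\cosh\tau-2,\qquad\gamma_n=\frac{\sigma_{n+1}}{\sigma_n}-1=(e^\tau-1)\Big(1+\frac{1+e^{-\tau}}{e^{2n\tau}-1}\Big).\tag{2.6}$$

The sequence $\gamma_n$ is strictly decreasing. From $\sigma_{k+1}+\sigma_{k-1}=(2+\kappa)\sigma_k$ we get

$$\gamma_1=1+\kappa,\qquad\gamma_{n+1}=\kappa+\frac{\gamma_n}{1+\gamma_n}.\tag{2.7}$$

**Lemma 2.8.** *We have $\Phi_n^2=\min_{\tau>0}(R^2+\delta^2/\kappa)\gamma_n$, with the minimum attained at some $\tau_n$. For $\tau=\tau_*:=\ln(1+\delta/R)$,*

$$\omega^2<\Phi_n^2\le(R^2+\delta^2/\kappa)\gamma_n\le\omega^2\coth n\tau_*.$$

*Proof.* Let $X(a)$ and $Y(a)$ be the two square roots in (2.5). Both are positive. We first show that $\min_a(X^2+\kappa Y^2)=\gamma_n$. This is clear for $n=1$. The induction step follows from (2.7), because

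$$\min_t\{\kappa+(1-t)^2+t^2\gamma_n\}=\kappa+\frac{\gamma_n}{1+\gamma_n}.$$

Next, $(RX+\delta Y)^2\le(R^2+\delta^2/\kappa)(X^2+\kappa Y^2)$, with equality for $\kappa=\delta X/(RY)$. Minimizing over $a$ and $\kappa$ proves the first claim.

Put $\nu=e^\tau-1$, so that $\kappa=\nu^2/(1+\nu)$. Then

$$(R^2+\delta^2/\kappa)\nu=\delta^2+\nu R^2+\delta^2/\nu\ge\omega^2,$$

with equality at $\tau_*$. Finally, $\nu<\gamma_n\le\nu\coth n\tau$ by (2.6). □

## 3. MAIN RESULTS

The first two theorems use the following assumptions.

**(H1)** $C$ is a closed convex subset of $H$ containing $0$.

**(H2)** $T_1,\dots,T_m:C\to C$ are nonexpansive, and $m\ge2$.

**(H3)** There is an unknown $p\in C$ with $\|p\|\le R$ and $\rho(p)\le\delta$.

For $\tau>0$, consider the Halpern iteration with anchor $0$:

$$\begin{cases}x_0=0,\\ x_k=\dfrac{\sinh k\tau}{\sinh(k+1)\tau}\,\bar Tx_{k-1},\quad k\ge1.\end{cases}\tag{3.1}$$

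This is the iteration of Park and Ryu [16] applied to the contraction $e^{-\tau}\bar T$, and Step 1 below is a form of the energy argument in [14, 16]. We show that, for the right $\tau$, no deterministic method saves more than one evaluation over it on the common fixed point problem.

**Theorem 3.1.** *(i) Assume (H1)–(H3). If $\tau=\tau_N$, then $\rho(x_N)\le\Phi_N$. If $\tau=\tau_*$, then $\rho(x_k)^2\le\omega^2\coth k\tau_*$ for all $k\ge1$, and $\{x_k\}$ converges strongly to a point $q$ with $\rho(q)\le\omega$.*

*(ii) Let $N\ge0$ and $\dim H\ge2N+4$. For every deterministic method with $N$ evaluations, there is a $(\delta,R)$-consistent family of affine mappings of $H$ on which the output has residual $\rho\ge\Phi_{N+1}$.*

*(iii) Let $H$ be infinite-dimensional. If $\varepsilon\le\omega$, then $N(\varepsilon,H)=\infty$. If $\varepsilon>\omega$ and $n$ is the least integer with $\Phi_n\le\varepsilon$, then*

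$$n-1\le N(\varepsilon,H)\le n.$$

*Proof.* We divide the proof into four steps.

**Step 1.** *An energy inequality.* Put $y_k=\bar Tx_k$ and

$$\mathcal E_k=\sigma_{k+1}\big(\sigma_{k+2}\|x_k\|^2-2\sigma_{k+1}\langle x_k,y_k\rangle+\sigma_k\|y_k\|^2\big).$$

Then $\mathcal E_0=0$. For $k\ge1$, write $y_{k-1}=\sigma_{k+1}z$, so that $x_k=\sigma_kz$. The recurrence for $\sigma_k$ gives

$$\sigma_k\sigma_{k+2}-\sigma_{k-1}\sigma_{k+1}=\sigma_{k+1}^2-\sigma_k^2.$$

Therefore

$$\begin{aligned}\frac{\mathcal E_k-\mathcal E_{k-1}}{\sigma_k\sigma_{k+1}}&=(\sigma_{k+1}^2-\sigma_k^2)\|z\|^2-2\sigma_{k+1}\langle z,y_k\rangle+\|y_k\|^2+2\sigma_k\langle z,x_{k-1}\rangle-\|x_{k-1}\|^2\\&=\|y_k-y_{k-1}\|^2-\|x_k-x_{k-1}\|^2\le0.\end{aligned}$$

Hence $\mathcal E_k\le0$.

Fix $k\ge1$ and write $x=x_k$, $w=x_k-y_k$, $\gamma=\gamma_k$ and $\mu=\kappa(1+\gamma)/\gamma$. Dividing $\mathcal E_k\le0$ by $\sigma_{k+1}(\sigma_{k+1}-\sigma_k)$ gives

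$$\mu\|x\|^2+2\langle x,w\rangle+\gamma^{-1}\|w\|^2\le0.\tag{3.2}$$

**Step 2.** *Proof of (i).* By (2.7), the inequality $\gamma_{k+1}<\gamma_k$ means that $\mu<\gamma$. Also $1+1/\mu=\gamma_{k+1}/\kappa\le\gamma/\kappa$. Maximizing a concave quadratic in $p$ and using (3.2), we obtain

$$\begin{aligned}\mu\|x-p\|^2+2\langle w,x-p\rangle-\gamma\|p\|^2&\le\mu\|x\|^2+2\langle x,w\rangle+\frac{\|w+\mu x\|^2}{\gamma-\mu}\\&=\frac{\gamma}{\gamma-\mu}\big(\mu\|x\|^2+2\langle x,w\rangle+\gamma^{-1}\|w\|^2\big)\le0.\end{aligned}$$

Since $2\delta\|x-p\|\le\delta^2/\mu+\mu\|x-p\|^2$, inequality (2.4) now yields

$$\rho(x_k)^2\le(1+1/\mu)\delta^2+\gamma R^2\le(R^2+\delta^2/\kappa)\gamma_k.\tag{3.3}$$

Both estimates in (i) follow from Lemma 2.8.

Let $q$ be the fixed point of the contraction $e^{-\tau}\bar T:C\to C$. The coefficients $t_k=\sigma_k/\sigma_{k+1}$ increase to $e^{-\tau}$, and

$$\|x_k-q\|\le e^{-\tau}\|x_{k-1}-q\|+(e^{-\tau}-t_k)\|\bar Tq\|.$$

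Thus $x_k\to q$. When $\tau=\tau_*$, continuity of $\rho$ gives $\rho(q)\le\omega$.

**Step 3.** *A hard family.* Let $n=N+1$ and let $a$ attain the minimum in (2.5). With $X$ and $Y$ as in Lemma 2.8, define

$$v_k=\frac{R(a_{k-1}-a_k)}{X}\quad(1\le k\le n),\qquad e_k=\frac{\delta a_k}{Y}\quad(0\le k<n).$$

Then $\sum v_k^2=R^2$ and $\sum e_k^2=\delta^2$. Stationarity with respect to $a_k$ gives $v_k-v_{k+1}=e_k$ for $1\le k<n$. Summation by parts therefore gives

$$\Phi_n=\sum_{k=1}^nv_k(a_{k-1}-a_k)+\sum_{k=0}^{n-1}e_ka_k=v_1+e_0.$$

Write $H=H_0\oplus E$ with $\dim E=2$. For orthonormal $u_1,\dots,u_n\in H_0$, set

$$Mx=v_nu_n+\sum_{k=1}^{n-1}\langle x,u_{k+1}\rangle u_k,\qquad h(x)=\Phi_n-\langle x,u_1\rangle.$$

By Bessel's inequality $(M,h)$ is nonexpansive, so Lemma 2.6 provides an affine family. The point $p=\sum_kv_ku_k$ satisfies

$$\|p\|=R,\qquad p-Mp=\sum_{k=1}^{n-1}e_ku_k,\qquad h(p)=e_0.$$

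Hence $\rho(p)=\delta$, and the family is $(\delta,R)$-consistent.

**Step 4.** *Proof of (ii) and (iii).* Following the resisting oracle method of [15], we choose $u_n,u_{n-1},\dots,u_1$ during the run. Let $z_1,\dots,z_N$ be the $H_0$-components of the evaluation points, and let $z_n$ be that of the output.

When $z_j$ is produced, choose a unit vector $u_{n+1-j}\in H_0$ orthogonal to $z_1,\dots,z_j$ and to the vectors already chosen. This is possible because $\dim H_0\ge2n$. Vectors chosen later will also be orthogonal to $z_j$. Hence $h(z_j)=\Phi_n$, and $Mz_j$ involves only vectors already chosen. So every evaluation can be answered consistently with the final family. By Lemma 2.6, the output has residual at least $h(z_n)=\Phi_{N+1}$. This proves (ii).

Statement (iii) follows from (i), (ii) and Lemma 2.8. □

**Remark 3.2.** For $\tau=\tau_*$, the anchor weights in (3.1) tend to $\delta/(R+\delta)$. Weights tending to zero can give an arbitrarily bad limit. On $\mathbb R^2$, take $0<\mu<1$ and

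$$T_\pm(x,t)=\big((1-\mu)x+\delta,\ \pm\sqrt{2\mu-\mu^2}\,x\big).$$

Then $\rho(0)=\delta$. A Halpern iteration for $\bar T$ with vanishing weights converges to $(\delta/\mu,0)$. The residual there is $\delta\sqrt{2/\mu-1}$, which is unbounded as $\mu\to0$.

We now pass below the threshold. Assume $\delta\le R/2$. For $0\le s\le\delta$ and $0\le\theta\le1$, put $b(s)=\sqrt{\delta^2-s^2}$, $l(s)=\sqrt{s(2R-s)}$ and

$$G(\theta,s)=(1-\theta^2)s^2+\big(b(s)+\theta l(s)\big)^2=\delta^2+2\theta^2s(R-s)+2\theta\,b(s)l(s).\tag{3.4}$$

Define

$$\Psi(\theta)=\max_{0\le s\le\delta}\sqrt{G(\theta,s)}.$$

The second expression in (3.4) shows that $\Psi$ is continuous and strictly increasing, with $\Psi(0)=\delta$. The plane vectors $(s,b(s))$ and $(R-s,l(s))$ have lengths $\delta$ and $R$. The triangle inequality gives $R^2+(b+l)^2\le(R+\delta)^2$, with equality at $s=\delta R/(R+\delta)$. Thus $\Psi(1)=\omega$.

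**Theorem 3.3.** *Let $m\ge2$, $0<\delta\le R/2$ and $\delta<\varepsilon<\omega$. Let $\theta\in(0,1)$ be the unique solution of $\Psi(\theta)=\varepsilon$. Then*

$$\lim_{d\to\infty}N(\varepsilon,\mathbb R^d)^{1/d}=\lim_{d\to\infty}N^{\rm ran}(\varepsilon,\mathbb R^d)^{1/d}=\frac1\theta.$$

*Proof.* Steps 1 and 2 bound $N^{\rm ran}$ from below. Steps 3 and 4 bound $N$ from above.

**Step 1.** *A mapping with constant residual.* Fix $\vartheta\in(\theta,1)$ and put $\varepsilon_1=\Psi(\vartheta)>\varepsilon$. Let $s$ maximize $G(\vartheta,\cdot)$, and write $b=b(s)$ and $l=l(s)$. On $(0,\delta)$,

$$\frac1{2\vartheta}\frac{\partial G}{\partial s}=\vartheta(R-2s)+\frac{b(R-s)}{l}-\frac{sl}{b}.$$

This tends to $+\infty$ at $0$ and to $-\infty$ at $\delta$. So the maximizer is interior and the derivative vanishes there. Consequently $sl/b\le(R-s)(b+\vartheta l)/l$, which gives

$$b(b+\vartheta l)\ge\frac{sl^2}{R-s}\ge s^2,\qquad\text{and hence}\qquad b+\vartheta l\ge s.\tag{3.5}$$

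Put $c=\sqrt{1-\vartheta^2}$ and $a=cs$, so that $\varepsilon_1^2=a^2+(b+\vartheta l)^2$. Let $P$ be the projection of $H_0=\mathbb R^{d-2}$ onto the ball of radius $a$ about $0$. Define

$$M_0x=x-Px,\qquad h_0(x)=\sqrt{\varepsilon_1^2-\|Px\|^2}.$$

On that ball, $y\mapsto\sqrt{\varepsilon_1^2-\|y\|^2}$ has Lipschitz constant $a/(b+\vartheta l)$, which is at most $1$ by (3.5). Every metric projection satisfies

$$\|Px-Py\|^2+\|(I-P)x-(I-P)y\|^2\le\|x-y\|^2.$$

Hence $(M_0,h_0)$ is nonexpansive. Moreover $\|x-M_0x\|^2+h_0(x)^2=\varepsilon_1^2$ for every $x$.

**Step 2.** *Hiding an approximate solution.* For a unit vector $u\in H_0$, let $(M_u,h_u)$ equal $(M_0,h_0)$ outside $K_u(\vartheta)$. At the point $Ru\in K_u(\vartheta)$, give it the value $((R-s)u,\,b)$.

We check that this partial mapping is nonexpansive. Let $x\notin K_u(\vartheta)$ and $t=\|x\|$, so that $\langle x,u\rangle\le ct$.

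If $t\ge a$, then $M_0x=(1-a/t)x$ and $h_0(x)-b=\vartheta l$. We have

$$\begin{aligned}\|x-Ru\|^2-\|M_0x-(R-s)u\|^2&=2ta-a^2+l^2-\frac{2\langle x,u\rangle}{t}\big(ts+a(R-s)\big)\\&\ge l^2-a^2-2ca(R-s)=\vartheta^2l^2.\end{aligned}$$

This is the required inequality.

If $t<a$, then $M_0x=0$, and it suffices to show that

$$\psi(t)=t^2-2cRt+l^2-\Big(\sqrt{\varepsilon_1^2-t^2}-b\Big)^2\ge0.$$

Here $\psi(a)=0$. On $[0,a]$ we have $\psi'(t)\le4t-2cR\le2c(2s-R)\le0$. So $\psi\ge0$ on $[0,a]$.

Extend $(M_u,h_u)$ to $H_0$ by Lemma 2.2. Let $\mathcal T^u$ and $\mathcal T^0$ be the families that Lemma 2.6 associates with $(M_u,h_u)$ and $(M_0,h_0)$. For $\mathcal T^u$ we have $\rho(Ru)^2=s^2+b^2=\delta^2$, so this family is $(\delta,R)$-consistent. At points whose first component is outside $K_u(\vartheta)$, it agrees with $\mathcal T^0$ and has residual at least $\varepsilon_1$.

Lemmas 2.7 and 2.3(a) give $\liminf_dN^{\rm ran}(\varepsilon,\mathbb R^d)^{1/d}\ge1/\vartheta$. Letting $\vartheta\downarrow\theta$ proves the lower bound.

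**Step 3.** *The effect of a well-placed anchor.* For the upper bound we may assume $C=\mathbb R^d$. Indeed, we can replace $T_i$ by $T_iP_C$ and project the output onto $C$, because $\|P_Cx-T_iP_Cx\|\le\|x-T_iP_Cx\|$.

Now let $\vartheta\in(0,1)$ be arbitrary. Take $p$ from (H3) and put $e=p-\bar Tp$. Let $s\in(0,\delta]$ and $\eta\ge0$ satisfy $\|e\|\le s$ and $\|Dp\|\le\eta$. Write $l=l(s)$ and define

$$\beta=\frac sR,\qquad K=1+\frac{\eta}{\vartheta l},\qquad\Lambda=\frac2\beta-1-\frac1K,\qquad z=p+\Big(\Lambda-\frac1\beta\Big)e.$$

Since $\beta\le1/2$ and $K\ge1$, we have $\Lambda\ge1/\beta$. Hence

$$\|z\|\le\Lambda s,\qquad R\le\Lambda s\le2R.\tag{3.6}$$

For an anchor $a\in\mathbb R^d$, let $x=x(a,s)$ be the unique solution of $x=\beta a+(1-\beta)\bar Tx$. We claim that

$$\|a-z\|\le\vartheta\Lambda s\quad\Longrightarrow\quad\rho(x)^2\le(1-\vartheta^2)s^2+(\eta+\vartheta l)^2.\tag{3.7}$$

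Put

$$W=x-\bar Tx-e,\qquad V=\bar Tx-\bar Tp+\frac eK,\qquad y=\big(\|x-p\|^2-\|\bar Tx-\bar Tp\|^2\big)^{1/2}.$$

Then $y^2=\|W\|^2+2\langle W,V\rangle-2\langle W,e\rangle/K$. The equation for $x$ says that $V=a-z-W/\beta$. Therefore

$$\begin{aligned}\|x-\bar Tx\|^2+Ky^2&=\|e\|^2+(1+K)\|W\|^2+2K\langle W,V\rangle\\&=\|e\|^2+2K\langle W,a-z\rangle-K\Lambda\|W\|^2\\&\le s^2+\frac K\Lambda\|a-z\|^2.\end{aligned}$$

Since $\Lambda s^2=l^2-s^2/K$, the hypothesis of (3.7) bounds the last expression by

$$(1-\vartheta^2)s^2+K\vartheta^2l^2=(1-\vartheta^2)s^2+\vartheta l(\eta+\vartheta l).$$

By (2.3) and the Cauchy–Schwarz inequality,

$$\|Dx\|^2\le(\eta+y)^2\le\eta(\eta+\vartheta l)+Ky^2.$$

Combining these estimates with (2.2) proves (3.7).

**Step 4.** *Searching over anchors.* Fix $0<\vartheta'<\vartheta<\theta$ and $\varepsilon_2\in(\Psi(\vartheta),\varepsilon)$. By uniform continuity, there is an integer $J$, independent of $d$, such that $(1+1/J)\vartheta'\le\vartheta$ and

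$$(1-\vartheta^2)s^2+\big(b(s-\delta/J)+\vartheta l(s)\big)^2\le\varepsilon_2^2\qquad\text{for }\delta/J\le s\le\delta.\tag{3.8}$$

For $j=0,\dots,J$, cover the ball of radius $R_j=(1+j/J)R$ about $0$ by balls of radius $\vartheta'R_j$. After projection, we may assume that the centres lie in the covered ball. Let $\mathcal A$ be the set of all these centres. By Lemma 2.3(b), we can arrange $|\mathcal A|\le(\vartheta')^{-(1+o(1))d}$.

Let $s$ be the least element of the grid $\{\delta/J,2\delta/J,\dots,\delta\}$ with $s\ge\|e\|$. By (2.2), $\eta=b(s-\delta/J)$ is an upper bound for $\|Dp\|$. By (3.6), some $R_j$ lies in $[\Lambda s,(1+1/J)\Lambda s]$. So some $a\in\mathcal A$ satisfies $\|a-z\|\le\vartheta\Lambda s$. For this pair, (3.7) and (3.8) give $\rho(x(a,s))\le\varepsilon_2$.

The method tries every $a\in\mathcal A$ and every grid value $s$. It approximates $x(a,s)$ to within $(\varepsilon-\varepsilon_2)/2$ by Picard iteration from $0$. It then evaluates $\rho$ at each approximation and returns the best one. Since $\rho$ is $2$-Lipschitz, the output has residual at most $\varepsilon$.

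Each Picard iteration has contraction factor at most $1-\delta/(JR)$. Its first step has length at most $\max\{\|a\|,\|\bar T0\|\}\le3R$. So each pair costs a number of evaluations independent of $d$. Thus $\limsup_dN(\varepsilon,\mathbb R^d)^{1/d}\le1/\vartheta'$. Letting $\vartheta'\uparrow\theta$ finishes the proof. □

**Remark 3.4.** Formula (3.4) gives $\theta\omega\le\Psi(\theta)\le\delta+\theta\sqrt{2\delta R}$. The base $1/\theta$ therefore lies between $\omega/\varepsilon$ and $\sqrt{2\delta R}/(\varepsilon-\delta)$. For example, if $\varepsilon=\omega/2$, the base tends to $2$ as $\delta/R\to0$.

We return to the three problems of Section 1 and require each residual to be small. Assumption (H3) is replaced by the following.

**(H4)** There is an unknown $p\in C$ with $\|p\|\le R$ and $\rho_\infty(p)\le\delta$.

For $\varepsilon>\omega$, put $\beta=\delta/(R+\delta)$ and $\chi=(\varepsilon^2-\omega^2)/(2\varepsilon^2)$. Consider the Mann-type viscosity scheme with anchor $0$:

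$$\begin{cases}x_0=0,\\ i_k\in\operatorname{argmax}_i\|x_k-T_ix_k\|,\\ x_{k+1}=(1-\chi)x_k+\chi(1-\beta)T_{i_k}x_k,\quad k\ge0.\end{cases}\tag{3.9}$$

The choice of the most violated condition follows the relaxation method of Agmon [1].

**Theorem 3.5.** *Let $\delta,R>0$, and let $T_1,T_2,T_3$ have the form (1.3).*

*(i) If (H1) and (H4) hold and $\varepsilon>\omega$, then (3.9) satisfies $\rho_\infty(x_k)\le\varepsilon$ for some*

$$k\le\frac{4R(R+\delta)\varepsilon^2}{(\varepsilon^2-\omega^2)^2}.$$

*The same holds for every finite family of nonexpansive self-mappings of $C$.*

*(ii) Let $0<\varepsilon<\omega$. Suppose that a randomized method attains $\rho_\infty\le\varepsilon$ with probability at least $1/2$ for all data on $C=\mathbb R^d$ satisfying (H4). Then it needs at least $(\omega/\varepsilon)^{(1-o(1))d}$ evaluations.*

*(iii) Fix rational $\delta,R$ and $0<\varepsilon<\omega$. Attaining $\rho_\infty\le\varepsilon$ under (H4) is NP-hard in the following sense. To each Boolean formula $F$ one can assign, in polynomial time, data on a Euclidean space of polynomial dimension such that:*

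- *the mappings can be evaluated at rational points, to any given number of digits, in polynomial time;*
- *(H4) holds if $F$ is satisfiable;*
- *any rational point with $\rho_\infty\le\varepsilon$ yields a satisfying assignment of $F$ in polynomial time.*

*Statements (ii) and (iii) hold already for data for which each of the three problems has a solution.*

*Proof.* **Step 1.** *Proof of (i).* Write $x=x_k$, $y=T_{i_k}x$ and $v=(1-\beta)y$. We have

$$\|y-p\|^2\le(\|x-p\|+\delta)^2\le\frac{\|x-p\|^2}{1-\beta}+\frac{\delta^2}\beta,\qquad\frac{(1-\beta)\delta^2}\beta+\beta R^2=(1-\beta)\omega^2.$$

Two applications of (2.1) give

$$\|v-p\|^2\le\|x-p\|^2+(1-\beta)\omega^2-\beta(1-\beta)\|y\|^2,$$

$$\|v-x\|^2\ge(1-\beta)\|x-y\|^2-\beta(1-\beta)\|y\|^2.$$

A third application, to $x_{k+1}=(1-\chi)x+\chi v$, gives

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\chi(1-\beta)\big((1-\chi)\rho_\infty(x_k)^2-\omega^2\big).$$

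While $\rho_\infty(x_k)>\varepsilon$, each step decreases $\|x_k-p\|^2$ by at least $(1-\beta)(\varepsilon^2-\omega^2)^2/(4\varepsilon^2)$. Since $\|x_0-p\|\le R$, this proves (i).

**Step 2.** *The hard data.* Let $0<\varepsilon<\omega$ and fix a rational $\theta\in(\varepsilon/\omega,1)$. Keep $\beta=\delta/(R+\delta)$ and put $\ell=\omega/(R+\delta)$, so that $(1-\beta)^2+\ell^2=1$.

For a finite, possibly empty, set $U$ of unit vectors in $\mathbb R^{d-1}$, define

$$h(x)=\ell\Big(\delta+\min\Big\{\theta R,\ \min_{u\in U}\|x-Ru\|\Big\}\Big).$$

This function is $\ell$-Lipschitz, and $h(x)\le h(0)=\ell(\delta+\theta R)$. On $\mathbb R^{d-1}\times\mathbb R$, let

$$S_+(x,t)=\big((1-\beta)x,\ \max\{t,h(x)\}\big),\qquad S_-(x,t)=\big((1-\beta)x,\ \min\{t,-h(x)\}\big).$$

Between two points $(x,t)$ and $(x',t')$, the last coordinate of $S_\pm$ changes by at most $\max\{|t-t'|,\ell\|x-x'\|\}$. Hence both mappings are nonexpansive.

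The fixed points of $S_-$ are the points $(0,t_0)$ with $t_0\le-h(0)$. For $S_-$, the left side of (1.1) equals

$$\beta(1-\beta)\|x\|^2+\max\{t+h(x),0\}\,\big(-h(x)-t_0\big).$$

This is nonnegative, so $S_-$ is directed nonexpansive. By symmetry, so is $S_+$.

Take $C=\mathbb R^d$, $g=0$, $\phi=0$, $B=I-S_+$, $r=1$ and $S=S_-$. The mapping $B$ is $\frac12$-ism because $S_+$ is nonexpansive. Thus $(T_1,T_2,T_3)=(I,S_+,S_-)$, and each of the three problems is solvable.

For $u\in U$, the relation $\beta R=(1-\beta)\delta$ gives

$$\rho_\infty(Ru,0)^2=\beta^2R^2+\ell^2\delta^2=\delta^2.$$

So (H4) holds whenever $U\ne\emptyset$.

Comparing last coordinates shows that $\rho_\infty(x,t)\ge h(x)$ everywhere. Since $h(0)\ge\theta\omega>\varepsilon$,

$$\rho_\infty(x,t)\le\varepsilon\quad\Longrightarrow\quad\|x-Ru\|<\theta R\ \text{ for some }u\in U.\tag{3.10}$$

Finally,

$$\|x-Ru\|<\theta R\quad\Longrightarrow\quad x\in K_u(\theta).\tag{3.11}$$

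Indeed, the left side gives $2R\langle x,u\rangle>\|x\|^2+(1-\theta^2)R^2\ge2R\sqrt{1-\theta^2}\,\|x\|$.

**Step 3.** *Proof of (ii).* Let $\mathcal T^u$ be the family for $U=\{u\}$, and let $\mathcal T^0$ be the family for $U=\emptyset$. By (3.10) and (3.11), Lemma 2.7 applies. Now use Lemma 2.3(a) and let $\theta\downarrow\varepsilon/\omega$.

**Step 4.** *Proof of (iii).* We encode assignments by a list-decodable code, an idea used for NP witnesses by Kumar and Sivakumar [13].

Fix a rational $c$ with $0<c\le\sqrt{1-\theta^2}$. Let $F$ have $n$ variables. Choose the least power $q$ of $4$ such that

$$\frac{c^2q}4\ge n+\frac{4\sqrt{nq}}c.\tag{3.12}$$

Then $q=O(n)$. Let $d=q^2+1$ and index the coordinates of $\mathbb R^{d-1}$ by $\mathbb F_q^2$.

For $\xi\in\{0,1\}^n$, let $u_\xi$ have entries $q^{-1/2}$ on the graph of the polynomial $\sum_{j=1}^n\xi_jX^j$ over $\mathbb F_q$, and entries zero elsewhere. This is a rational unit vector. Use the data of Step 2 with

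$$U=\{u_\xi:\xi\text{ satisfies }F\}.$$

We show that, given a rational $x$, all $\xi$ with $\|x-Ru_\xi\|<\theta R$ can be listed in polynomial time. There are none if $x=0$. Otherwise, let $\Gamma\subset\mathbb F_q^2$ be the set of coordinates at which $x$ exceeds $c\|x\|/(2\sqrt q)$. Then $|\Gamma|\le4q/c^2$.

Suppose that $\|x-Ru_\xi\|<\theta R$ and that the graph for $\xi$ contains $k$ points of $\Gamma$. Splitting the inner product over $\Gamma$ and its complement, and using (3.11), we get

$$c\|x\|<\langle x,u_\xi\rangle\le\sqrt{k/q}\,\|x\|+\frac c2\|x\|.$$

Together with (3.12), this gives $k>c^2q/4\ge n+2\sqrt{n|\Gamma|}$. So Lemma 2.4 produces a list containing the polynomial of every such $\xi$. We discard polynomials that are not of the prescribed form, and test the distance condition and the formula $F$ on the rest.

This procedure finds all $u\in U$ with $\|x-Ru\|<\theta R$, together with their assignments. It therefore evaluates $h$, $B$ and $S$ to any given precision in polynomial time. If $F$ is satisfiable, then $U\ne\emptyset$ and (H4) holds. By (3.10), the same procedure recovers a satisfying assignment from any rational point with $\rho_\infty\le\varepsilon$. □

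**Remark 3.6.** (a) The proof uses the endpoint $r=2\alpha=1$. For $r<1$, the same data satisfy $\rho_\infty\ge rh$. So (ii) and (iii) hold with $r\omega$ in place of $\omega$, and excluding the endpoint does not lower the threshold of the class.

(b) Any two of the three problems already produce a barrier of order $\sqrt{\delta R}$. The proof covers the equilibrium and fixed point problems. For the other two pairs, take $g(x,t)=t^2/2$ and $\lambda=1$, and replace either $B$ by $0$ or $S$ by $I$. Then $\rho_\infty(x,t)\ge\max\{|t|,h(x)-|t|\}\ge h(x)/2$. So (ii) and (iii) hold with $\omega/2$ in place of $\omega$.

(c) A mapping $T$ of $H$ is firmly nonexpansive exactly when $2T-I$ is nonexpansive, and passing to $2T-I$ doubles the residual. By (i), finite families of firmly nonexpansive mappings of $H$ satisfying (H4) can therefore be solved to any accuracy above $\sqrt{\delta^2+\delta R}$ at dimension-free cost. The pair $S_\pm$ shows that two directed nonexpansive mappings have the strictly larger threshold $\sqrt{\delta^2+2\delta R}$.

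## 4. CONCLUSION

If a common solution problem is consistent only up to an error $\delta$ within distance $R$, the limiting residual that can be guaranteed at dimension-free cost is $\sqrt{\delta^2+2\delta R}$. Anchored iterations whose weights stay away from zero approach this value, and every fixed improvement on it has exponential worst-case cost.

For the root-mean-square residual, we determined the deterministic complexity above the threshold to within one evaluation in infinite dimension. Below the threshold, we determined the exponential rate when $\delta\le R/2$. For the largest residual of a minimization, an equilibrium and a directed fixed point problem, we showed that the threshold is the same and that passing it is NP-hard. We have not determined the exact evaluation count for the largest residual, or the randomized count above the threshold.
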